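# Stochastic Frontier Models with Symmetric Bell-Shaped Noise and Unrestricted Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the cross-sectional stochastic frontier model with independent error components, neither of which is parametric. We prove that the frontier and both component distributions are identified if the noise is symmetric and infinitely divisible with a completely monotone Lévy density. This class contains every symmetric bell-shaped density (one whose $k$-th derivative changes sign $k$ times, for all $k$) and the normal, Laplace, logistic, Student-t and symmetric stable laws. Inefficiency may have any distribution whose support starts at zero. The lowest frontier that fits the data is a consistent estimator throughout the model. If inefficiency has a finite mean and at least polynomial mass near zero, and the noise has a moment of some positive order, this estimator converges at rate $1/\log n$, up to a power of $\log\log n$. It adapts to rougher noise, and the rate is minimax up to the same factor.

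## 1 Introduction

Stochastic frontier analysis (SFA) splits a firm's deviation from best practice into noise and inefficiency. After covariates are removed, the empiricist observes $Z=\delta+W-U$, where $\delta$ locates the frontier, $W$ is two-sided noise and $U\ge0$ is inefficiency. Since Aigner et al. (1977), the split has usually rested on a parametric family for each component. The noise has been taken to be normal, Laplace (Horrace and Parmeter, 2018) or Student-t (Wheat et al., 2019), and estimated inefficiency depends on the choice.

Existing relaxations mostly free one component by restricting the other. Schwarz and Van Bellegem (2010) and Kneip et al. (2015) treat the latent variable nonparametrically, but require normal noise, whose variance may be unknown. Delaigle and Hall (2016) and Florens et al. (2020) allow unknown symmetric noise, but restrict the latent law so that it can be recovered from its phase function or odd cumulants. Hall and Simar (2002) let the noise variance vanish, and Ben-Moshe and Genesove (2026) turn to panel data.

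Our starting point is an observation of Horrace and Wang (2020). Since $U$ is one-sided, the right tail of $Z$ is informative about $W$, and symmetry carries that information over to the left tail of $W$. They use this to test hypotheses on tail indices, and they reject thin-tailed noise for US banks. A tail index, however, does not locate the frontier or separate normal from Laplace noise, and they regard the model as unidentified without parametric assumptions.

We show that one-sidedness and symmetry reveal the *whole* noise distribution, provided it lies in a nonparametric class $\mathcal B$ that includes all symmetric bell-shaped densities and all the noise families named above. For independent components we prove three things.

1. The frontier and both distributions are identified, with no condition on $U$ except that its support starts at zero.
2. The lowest frontier compatible with the data is consistent under the same conditions. It also yields a lower confidence bound that is valid in finite samples.
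3. Under moment conditions and a polynomial lower bound on the mass of $U$ near zero, this estimator is minimax up to powers of $\log\log n$. If the noise characteristic function decays no faster than $\exp(-C|t|^\gamma)$, the rate is $(\log n)^{-1/2-1/\gamma}$, and $\gamma$ need not be known.

The rate is $1/\log n$ when the noise happens to be normal and $(\log n)^{-3/2}$ when it is Student-t. For comparison, the endpoint estimators of Goldenshluger and Tsybakov (2004) and Brunel et al. (2021) attain about $(\log n)^{-1/2}$ with *known* normal noise. (As Brunel et al. note, the lower bound in the earlier paper concerns a modified model.)

The argument is as follows. If two models generate the same data, the ratio of their noise characteristic functions equals a ratio of transforms of one-sided variables. The first ratio has no zeros or singularities off the imaginary axis, by the definition of $\mathcal B$. The second has none on the upper imaginary axis, because Laplace transforms are positive. Symmetry covers the lower imaginary axis. The ratio is therefore entire and zero-free, and a growth bound makes it constant.

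Joining analytic functions in this way is the classical Wiener–Hopf device; see Rogers (1983) for Lévy processes with completely monotone jumps. Positivity on the imaginary axis is a standard tool in decomposition theory (Linnik and Ostrovskii, 1977). Here $U$ need not be infinitely divisible, and its transform may have many zeros.

Section 2 treats identification. Section 3 presents the estimator, its rates and a specification test. Section 4 concludes, and Appendix A contains the proofs.

## 2 Identification

### 2.1 The class of noise distributions

Consider
$$Z=\delta+W-U. \tag{1}$$
A cost frontier is handled by changing the sign of $Z$. Let $\mathcal B$ be the class of distributions with characteristic function $e^{-\psi}$, where
$$\psi(t)=\frac{\sigma^2t^2}{2}+\int_{(0,\infty)}\frac{t^2}{t^2+s^2}\,\mu(ds), \tag{2}$$
$\sigma\ge0$, and $\mu$ is any measure with $\int(1+s^2)^{-1}\mu(ds)<\infty$. These are the symmetric infinitely divisible laws whose Lévy density is completely monotone on $(0,\infty)$. The class is closed under scaling and convolution.

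A smooth density vanishing at $\pm\infty$ is *bell-shaped* if its $k$-th derivative changes sign exactly $k$ times for every $k$. We use two consequences of Kwaśnicki and Simon (2022, Theorem 1.3 and Corollary 2.1).

- The characteristic function of a bell-shaped density has modulus $e^{-\psi}$, with $\psi$ as in (2). Hence every bell-shaped density that is symmetric about zero belongs to $\mathcal B$.
- If $\sigma>0$ and $\mu$ has a density bounded by $1/s$, then (2) defines a bell-shaped density.

The normal, logistic and Student-t densities are bell-shaped. Laplace noise with scale $b$ has $\mu(ds)=2s^{-1}\mathbf 1[s>1/b]\,ds$. Symmetric stable noise of index $\gamma<2$ has $\mu(ds)\propto s^{\gamma-1}ds$.

### 2.2 Identification of the frontier and both components

**Assumption 1**

(i) $U$ and $W$ are independent.

(ii) $U\ge0$, and zero belongs to the support of $U$.

(iii) $F_W\in\mathcal B$.

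The support condition is a normalization, since a constant can be moved between $\delta$ and $U$. Inefficiency may be discrete, multimodal, symmetric, heavy-tailed or identically zero. Let $\Theta$ be the set of all $\theta=(\delta,F_U,F_W)$ satisfying Assumption 1, and let $F_\theta$ be the implied CDF of $Z$.

**Theorem 1.** *If $\theta_1,\theta_2\in\Theta$ and $F_{\theta_1}=F_{\theta_2}$, then $\theta_1=\theta_2$.*

In particular, mean inefficiency, the conditional law of $U$ given $Z$, and all tail features of both components are identified. The theorem can also be applied conditionally on inputs. If Assumption 1 holds given $\mathbf X=\mathbf x$, then a nonparametric frontier $\delta(\mathbf x)$ is identified for almost every $\mathbf x$, however the two distributions vary with $\mathbf x$.

Three natural weakenings of Assumption 1(iii) fail.

- *Bell shape without symmetry.* If $W$ is normal and $U$ is exponential, then $W-U$ is bell-shaped, so all of it could be noise.
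- *Symmetry and log-concavity.* Let $W$ be normal and $S$ be independent and uniform on $[-1,1]$. Then $\delta+(W+S)-U=(\delta+1)+W-(U+1-S)$, which gives two frontiers.
- *Symmetry and infinite divisibility.* Let $S\in\{-1,0,1\}$ have characteristic function $(2+\cos t)/3$. Its logarithm is $\sum_k c_k(\cos kt-1)$ with $\sum|c_k|<\infty$. The positive and negative parts of $(c_k)$ define symmetric compound Poisson variables with $W^+\overset{d}{=}W^-+S$, and the previous construction applies.

## 3 Estimation and Testing

### 3.1 The case without covariates

Let $\hat F_n$ be the empirical CDF of a random sample from (1), and let $d_L$ be the Lévy distance. For $\varepsilon_n\in(0,1/2)$, define
$$\mathcal C_n=\{\theta'\in\Theta: d_L(F_{\theta'},\hat F_n)\le\varepsilon_n\},\qquad \underline\delta_n=\inf\{\delta':\theta'\in\mathcal C_n\}.$$
The set $\mathcal C_n$ is not empty, because $\hat F_n$ is generated by a model with $W=0$. The infimum is finite, because $F_{\theta'}(\delta')\ge1/2$.

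Our estimator $\hat\theta_n=(\hat\delta_n,F_{\hat U_n},F_{\hat W_n})$ is any element of $\mathcal C_n$ with $\hat\delta_n\le\underline\delta_n+\varepsilon_n$. Unless stated otherwise, $\varepsilon_n=(n^{-1}\log n)^{1/2}$.

Minimizing a functional over a distribution-free confidence set follows Donoho (1988). With $\varepsilon_n=\{\log(2/\alpha)/(2n)\}^{1/2}$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb P(\underline\delta_n\le\delta)\ge1-\alpha$ for every $\theta\in\Theta$.

We measure errors in distributions by
$$d(V,V')=\sup_{t\in\mathbb R}\frac{|\mathbb Ee^{itV}-\mathbb Ee^{itV'}|}{1+t^2},$$
which metrizes weak convergence.

**Theorem 2.** *Under Assumption 1, $|\hat\delta_n-\delta|+d(\hat U_n,U)+d(\hat W_n,W)\to0$ almost surely.*

Rates require quantitative conditions. These concern only the true model, and the estimator does not use them. Fix $B>0$, $p\in(0,1)$ and $\gamma\in[p,2]$.

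**Assumption 2**

(i) $-\log\mathbb Ee^{-sU}\le B\log(1+s)$ for all $s>0$.

(ii) $\psi(t)\le B(t^p+t^\gamma)$ for all $t>0$.

Part (i) holds for some $B$ if $\mathbb EU<\infty$ and $\mathbb P(U\le x)$ is at least a power of $x$ near zero. This covers half-normal, exponential, truncated normal and gamma inefficiency, with or without a mass of fully efficient firms.

Part (ii) holds with $\gamma=2$ and some $B$ for every member of $\mathcal B$ with $\mathbb E|W|^p<\infty$. For suitable $B$ and $p$, it holds with $\gamma=1$ for Student-t and logistic noise. Let $\Theta_\gamma(B,p)$ be the part of $\Theta$ satisfying Assumption 2.

**Theorem 3.** *There are $C$ and $n_0$, depending only on $(B,p,\gamma)$, such that for all $n\ge n_0$ and $\theta\in\Theta_\gamma(B,p)$, with probability at least $1-2n^{-2}$,*
$$|\hat\delta_n-\delta|+d(\hat U_n,U)+d(\hat W_n,W)^{1/2}\le C\,\frac{(\log\log n)^4}{(\log n)^{1/2+1/\gamma}}. \tag{3}$$
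*If in addition $\psi(t)\le B\log(2+t)$ for $t>0$, as for Laplace noise, then $|\hat\delta_n-\delta|\le n^{-c}$ on the same event, for some $c=c(B,p)>0$.*

The power of $\log n$ in (3) cannot be improved for any of the three terms, even near the normal/half-normal model.

**Theorem 4.** *Let $\theta_0\in\Theta_\gamma(B,p)$ satisfy $\liminf_{t\to\infty}\psi_0(t)/t^\gamma>0$. There are $c>0$ and, for large $n$, models $\theta_n^\pm\in\Theta_\gamma(B+1,p)$ converging to $\theta_0$ such that:*

*(a) the total variation distance between their samples of size $n$ tends to zero;*

*(b) each of $|\delta_n^+-\delta_n^-|$, $d(U_n^+,U_n^-)$ and $d(W_n^+,W_n^-)^{1/2}$ is at least $c(\log n)^{-1/2-1/\gamma}$.*

*If $W_0$ is normal, both noise densities can be taken bell-shaped.*

Thus, for each term, any estimator makes an error of this order under one of the two models, with probability at least $1/2-o(1)$.

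### 3.2 The case with covariates, and a test of the noise distribution

Now let $Y_i=\mathbf X_i^\intercal\beta_0+Z_i$, where $\mathbf X_i$ excludes the constant and the $Z_i$ are a random sample from (1). Given a slope estimator $\hat\beta$, compute $\hat\theta_n$ from $\hat Z_i=Y_i-\mathbf X_i^\intercal\hat\beta$, using $\varepsilon_n=n^{-\kappa}$ for some $\kappa\in(0,1/2)$.

**Assumption 3.** $\|\hat\beta-\beta_0\|\max_{i\le n}\|\mathbf X_i\|=o_p(n^{-\kappa})$.

For example, $\kappa=1/4$ works if $\hat\beta$ is root-$n$ consistent and the inputs are i.i.d. with four moments.

Let $\mathcal N\subset\mathcal B$ be a weakly closed family, such as the centered normal or Laplace laws with scale in $[0,\infty)$. To test $H_0:F_W\in\mathcal N$, we reject when
$$\inf_{F_{W'}\in\mathcal N}d(\hat W_n,W')>1/\log n.$$

**Proposition 5.** *Under Assumptions 1 and 3, the convergence in Theorem 2 holds in probability. If Assumption 2 also holds, the bounds of Theorem 3 hold with probability tending to one, with constants that may depend on $\kappa$. The rejection probability of the test then tends to zero if $F_W\in\mathcal N$ and to one otherwise.*

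Unlike a tail index test, this test separates normal from Laplace noise.

## 4 Concluding remarks

With independent components, one cross section identifies the stochastic frontier model under a shape restriction on the noise alone. Within this class, parametric assumptions serve to improve precision, and Theorems 3 and 4 show how much precision is available without them.

Some questions remain. Our upper and lower bounds differ by a power of $\log\log n$, and we do not determine the best polynomial rate for Laplace-type noise. The estimator solves an infinite-dimensional problem, and we have not studied its computation or its small sample behavior.

## Appendix A: Proofs

We write $\phi(t)=\mathbb Ee^{-itZ}$. We use the two-constants theorem: if $f$ is analytic with $|f|\le A$ in a sector or half-disc, and $|f|\le a$ on a boundary arc of harmonic measure $\omega$ at $t$, then $|f(t)|\le a^\omega A^{1-\omega}$.

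**Lemma A1.** *(a) Formula (2) defines an even analytic function off the imaginary axis. On $(0,\infty)$, $\psi(r)$ is nondecreasing and $\psi(r)/r^2$ is nonincreasing. For $t=re^{i\alpha}$ with $|\alpha|<\pi/2$,*
$$|\psi(t)|\le\frac{\psi(r)}{\cos\alpha},\qquad |t\psi'(t)|\le\frac{2\psi(r)}{\cos^2\alpha},$$
*and $\operatorname{Re}\psi(t)\ge0$ if $|\alpha|\le\pi/4$.*

*(b) Let $V\ge0$, let $v(t)=\mathbb Ee^{itV}$ for $\operatorname{Im}t\ge0$, and let $q(s)=-\log v(is)$. Then $q$ is continuous, concave and nondecreasing, with $q(0)=0$. For real $x$ and $s>0$,*
$$|v'(x+is)|\le\frac1s,\qquad\Big|\frac{v(x+is)}{v(is)}-1\Big|\le\frac{|x|\,q(s)}{s}. \tag{4}$$
*For $T>0$ and $0\le y\le T$,*
$$\int_{-4T}^{4T}\log\frac1{|v(x+iy)|}\,dx\le20\pi T\,q(2T). \tag{5}$$

*Proof.* Part (a) follows from (2) and the inequality $|t^2+s^2|\ge(r^2+s^2)\cos\alpha$.

The properties of $q$ are standard. The first bound in (4) uses $Ve^{-sV}\le1/s$. The left side of the second is at most $|x|\,\mathbb E[Ve^{-sV}]/\mathbb Ee^{-sV}=|x|q'(s)$, and $q'(s)\le q(s)/s$.

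For (5), the Poisson inequality for bounded analytic functions gives
$$q(2T)\ge\frac1\pi\int\frac{2T-y}{x^2+(2T-y)^2}\log\frac1{|v(x+iy)|}\,dx.$$
The logarithm is nonnegative, and the fraction is at least $1/(20T)$ for $|x|\le4T$. ∎

When comparing two models with $\delta_2\le\delta_1$, we translate both so that $\delta_1=0$ and put $h=-\delta_2\ge0$. We then write
$$u(t)=\mathbb Ee^{itU_1},\quad v(t)=\mathbb Ee^{it(U_2+h)},\quad K(s)=-\log u(is),\quad q(s)=-\log v(is),$$
and $D=\psi_2-\psi_1$. Thus $\phi_1=ue^{-\psi_1}$, $\phi_2=ve^{-\psi_2}$ and $q(s)\ge hs$.

### Proof of Theorem 1

Label the models so that $\delta_2\le\delta_1$. The function $R=e^D$ is even, analytic and zero-free off the imaginary axis, and $uR=v$ on the real line. Both sides are analytic in the two open upper quadrants and continuous up to the real half-axes. By the reflection principle and the identity theorem, $uR=v$ in both quadrants.

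For $s>0$, both $u(is)$ and $v(is)$ are positive. Hence $v/u$ continues $R$ analytically, without zeros, across the upper imaginary axis. Evenness does the same for the lower imaginary axis.

As $t\to0$ in the closed upper half-plane, $R(t)=v(t)/u(t)\to1$. By evenness this holds in every direction, so the singularity at zero is removable. Therefore $R=e^g$ with $g$ entire, even and $g(0)=0$.

Almost everywhere in the upper half-plane, $|\operatorname{Re}g|\le-\log|u|-\log|v|$. By (5), evenness and concavity,
$$\iint_{[-T,T]^2}|\operatorname{Re}g(x+iy)|\,dx\,dy\le40\pi T^2\{K(2T)+q(2T)\}=O(T^3).$$
The mean value property gives $|\operatorname{Re}g(t)|=O(1+|t|)$, so $g$ is a polynomial of degree at most one. Since $g$ is even and vanishes at zero, $g\equiv0$.

Thus $\psi_1=\psi_2$ and $U_1\overset d=U_2+h$. Assumption 1(ii) forces $h=0$. ∎

### Proof of Theorem 2

The Lévy distance is at most the Kolmogorov distance. By the DKW inequality, the event
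$$E_n=\{d_L(\hat F_n,F_\theta)\le\varepsilon_n\}$$
therefore has probability at least $1-2n^{-2}$, and almost surely it occurs for all large $n$. On $E_n$ we have $\theta\in\mathcal C_n$, so
$$d_L(F_{\hat\theta_n},F_\theta)\le2\varepsilon_n,\qquad\hat\delta_n\le\delta+\varepsilon_n. \tag{6}$$
It suffices to show that $\theta_n\to\theta$ for any sequence in $\Theta$ with $F_{\theta_n}\Rightarrow F_\theta$ and $\limsup\delta_n\le\delta$.

Since $e^{-\psi_n}\ge|\phi_n|\to|\phi|$, the truncation inequality shows that $(W_n)$ is tight. Hence so is $\delta_n-U_n=Z_n-W_n$. Every subsequence thus has a further subsequence along which $W_n\Rightarrow W'$, $\delta_n-U_n\Rightarrow V'$ and $\delta_n\to\delta^*\le\delta$. Tightness rules out $\delta^*=-\infty$, and $V'\le\delta^*$ almost surely.

The functions $x\mapsto\psi_n(\sqrt x)$ are complete Bernstein functions. Their limit is finite near zero, and so everywhere by Lemma A1(a). Complete Bernstein functions are closed under pointwise limits, and those vanishing at $0+$ are exactly the ones arising from (2) (Schilling et al., 2012, Theorem 6.2 and Corollary 7.6). Thus $F_{W'}\in\mathcal B$.

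Write $V'=\delta'-U'$, where $\delta'\le\delta^*$ is the upper endpoint of $V'$. Then $(\delta',F_{U'},F_{W'})$ lies in $\Theta$ and generates $F_\theta$. By Theorem 1 it equals $\theta$. Finally, $\delta=\delta'\le\delta^*\le\delta$, so all three components converge. ∎

### Proof of Theorem 3

By (6), it suffices to apply the following lemma on $E_n$, with $\theta_1=\theta$, $\theta_2=(\hat\delta_n-\varepsilon_n,F_{\hat U_n},F_{\hat W_n})$ and $\varepsilon=3\varepsilon_n$.

**Lemma A2.** *Let $\theta_1\in\Theta_\gamma(B,p)$ and $\theta_2\in\Theta$ satisfy $\delta_2\le\delta_1$ and $d_L(F_{\theta_1},F_{\theta_2})\le\varepsilon$. Put*
$$L=\log(1/\varepsilon),\qquad\Lambda=\log L,\qquad r=\Lambda^4L^{-1/2-1/\gamma}.$$
*For $\varepsilon\le\varepsilon_0(B,p,\gamma)$,*
$$h+d(U_1,U_2)+d(W_1,W_2)^{1/2}\le Cr.$$
*If also $\psi_1(t)\le B\log(2+t)$, then $h\le\varepsilon^c$.*

*Proof.* Constants $c,C>0$ depend only on $(B,p,\gamma)$, and $L$ is taken large throughout. We call a quantity *negligible* if it is uniformly $O(e^{-c\Lambda^2})$. It stays negligible when multiplied by a power of $L$. Let $\Delta=\phi_1-\phi_2$.

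**Step 1: the characteristic functions are close.** Assumption 2 gives $\mathbb EU_1\le B$ and $|1-\phi_1(t)|\le C|t|^p$ for real $t$. Hence $\mathbb P(|Z_1|>x)\le Cx^{-p}$.

Clip both variables to $I=[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. This changes each characteristic function by at most $C\varepsilon^{p/2}$. The clipped characteristic functions differ by at most $|t|\int_I|F_{\theta_1}-F_{\theta_2}|$. The integral is at most $C\varepsilon^{1/2}$, because
$$|F_{\theta_1}(x)-F_{\theta_2}(x)|\le F_{\theta_1}(x+\varepsilon)-F_{\theta_1}(x-\varepsilon)+\varepsilon.$$
So $|\Delta(t)|\le C(1+|t|)\varepsilon^{p/2}$ for real $t$.

In the sector $0\le\arg t\le\pi/4$ we have $|\phi_j|\le1$. The two-constants theorem, applied there to $\Delta(t)/(1+t)$, gives
$$|\Delta(t)|\le C(1+|t|)\,\varepsilon^{p/4},\qquad0\le\arg t\le\pi/8. \tag{7}$$

We can now prove the last claim of the lemma. For $T\ge2$, (5) provides a point $t=x+iT$ with $x\in[3T,4T]$ and $|u(t)|\ge e^{-CK(2T)}$. This point has $\arg t<\pi/8$. Under the logarithmic bound on $\psi_1$, we get $|\phi_1(t)|\ge T^{-C}$. If $T$ is a sufficiently small power of $1/\varepsilon$, then (7) gives
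$$e^{-hT}\ge|\phi_2(t)|\ge T^{-C}/2.$$
Hence $h\le C(\log T)/T\le\varepsilon^c$.

**Step 2: preliminary bounds on the second model.** From now on, $T=(c_1L)^{1/\gamma}$ with $c_1\le1$ small. By (7), $|\Delta(t)|\le e^{-pL/5}$ for $|t|\le2T$ and $0\le\arg t\le\pi/8$.

By (5) and Assumption 2, some $x\in[T,2T]$ has $|\phi_1(x)|\ge e^{-Cc_1L}$. For small $c_1$, it follows that $e^{-\psi_2(T)}\ge|\phi_2(x)|\ge|\phi_1(x)|/2$. We may therefore fix $c_1$ so that
$$\psi_1(T)+\psi_2(T)\le pL/20. \tag{8}$$
In particular, $\psi_1(s)+\psi_2(s)\le L(1+s^2)$ for all $s>0$.

For small real $t$, Step 1 gives $|1-\phi_2(t)|\le C(|t|^p+\varepsilon^{p/2})$. Since $e^{-\psi_2}\ge|\phi_2|$, bounds of the same form hold for $\psi_2(t)$ and then for $|1-v(t)|$. The bound on $|1-v|$ extends to all real $t$ because $|v|\le1$. Taking its Poisson integral at $is$, and using $p<1$, we obtain
$$\psi_1(s)+\psi_2(s)+K(s)+q(s)\le C(s^p+\varepsilon^{p/2}),\qquad0\le s\le c. \tag{9}$$
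Concavity then gives $q(1)\le C$.

**Step 3: continuation toward the imaginary axis.** Let $M\ge1$ be a constant to be fixed in Step 5. Until then, the constants $c,C$ do not depend on $M$, although the threshold for $L$ may. With $c_2=c_2(M)\le1$ chosen below, put
$$\eta=\frac1{8M\Lambda^2},\qquad\rho_0=\frac{c_2T\sqrt L}{\Lambda^2},\qquad\rho=\sup\{s\le\rho_0:q(s)\le M\Lambda^2\}.$$
Then $\rho\ge1$ and $K(\rho_0)\le C\Lambda\le M\Lambda^2$.

Consider the thin sector $\Sigma=\{|t|\le\rho,\ |\arg t-\pi/2|\le2\eta\}$. For $t=x+is\in\Sigma$ we have $|x|\le4\eta s$, so (4) gives
$$|v(t)/v(is)-1|\le4\eta q(s)\le1/2.$$
The same holds for $u$, with $K$ in place of $q$. Both functions therefore have logarithms that are continuous on $\Sigma$, analytic inside and real on the imaginary axis. They satisfy
$$|\log u(t)|\le2K(|t|),\qquad|\log v(t)|\le2q(|t|),\qquad|uv|\ge e^{-4M\Lambda^2}. \tag{10}$$
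Put $G=\log v-\log u$. We claim that $G-D$ is negligible on the edge
$$\Gamma=\{0<|t|\le\rho,\ \arg t=\pi/2-2\eta\}.$$

Outside $\Sigma$ the functions $u$ and $v$ may vanish, so we work with the Wronskian
$$H=t(uv'-u'v-uvD')=t(\phi_1'\Delta-\phi_1\Delta')\,e^{\psi_1+\psi_2}.$$
On the sector $S=\{\eta\le\arg t\le\pi/2-\eta\}$, the first expression, Lemma A1 and (8) give $|H(t)|\le L^2|1+t|^2$.

On the segment $\{\arg t=\eta,\ 0<|t|\le T\}$, we use the second expression and Cauchy's estimate on the disc of radius $|t|\sin\eta$ about $t$. This gives
$$|H(t)|\le C\eta^{-1}e^{-pL/5}e^{\sqrt2\,pL/20}\le e^{-pL/10}.$$

Let $k=\pi/(\pi/2-2\eta)$. The map $w=(te^{-i\eta}/T)^k$ sends $S$ to the upper half-plane and the segment to $(0,1]$. It sends $\Gamma$ into the ray $\arg w=\pi-k\eta$. Since $\eta\Lambda\to0$, we have $|w|\le2(\rho_0/T)^2$ on $\Gamma$. The harmonic measure of the segment at $t\in\Gamma$ is thus
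$$\omega=\frac1\pi\arctan\frac{\sin k\eta}{|w|+\cos k\eta}\ge c\eta\frac{T^2}{\rho_0^2}\ge\frac{c\Lambda^2}{Mc_2^2L}.$$
The two-constants theorem for $H/(1+t)^2$ now gives $|H|\le e^{-5M\Lambda^2}$ on $\Gamma$, provided $c_2$ is small enough.

On $\Gamma$ we have $H=uv\,t(G-D)'$, so (10) yields $|t(G-D)'|\le e^{-\Lambda^2}$. Let $t_0=e^{-\Lambda^2}$. By (9), (10) and Lemma A1, both $G$ and $D$ are negligible on $\Gamma$ for $|t|\le t_0$. Integrating along the rest of $\Gamma$ adds at most $e^{-\Lambda^2}\log(\rho/t_0)$. This proves the claim.

**Step 4: joining the two functions.** On the disc $|t|\le\rho$, let $P(t)=G(\pm t)$ if $\pm t\in\Sigma$, and let $P(t)=D(t)$ otherwise. The function $P$ is even and satisfies $P(\bar t)=\overline{P(t)}$. It is analytic in each of four sectors and extends continuously to the closure of each. By Step 3 and these symmetries, its jumps across the four radii are negligible. Also $|P|\le L^{3+2/\gamma}$.

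Define the even analytic function
$$g(t)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{P(z)}{z-t}\,dz,\qquad|t|<\rho.$$
Summing Cauchy's formula over the sectors shows that $P-g$ is a sum of Cauchy integrals of the four jumps. If $t$ lies on a coordinate axis and $z$ on one of the radii, then $|z-t|\ge(|z|+|t|)\sin\eta$. For such $t$ with $|t|\ge t_0$, the difference $|P(t)-g(t)|$ is therefore at most $C\eta^{-1}\log(1+\rho/t_0)$ times the largest jump. This is negligible.

For $|t|\le t_0$, $P$ is negligible by (9), (10) and Lemma A1, and $g'$ is bounded by a power of $L$. So $g$ is negligible there too. After subtracting $g(0)$ from $g$, we have $g(0)=0$ and $|g|\le L^{4+2/\gamma}$ on $|t|\le\rho/2$. Moreover, for real $s$ with $|s|\le\rho/2$,
$$g(s)-D(s)\quad\text{and}\quad g(is)+q(|s|)-K(|s|)\quad\text{are negligible.} \tag{11}$$

**Step 5: using evenness.** Put $\tau=\rho/(4\Lambda)$ and $Q=q(\tau)+\Lambda$. By (11) and concavity,
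$$|g(is)|\le CQ(1+|s|/\tau),\qquad |s|\le\rho/2.$$
Apply the two-constants theorem to $g(t)/(1+t/\tau)$ in the right half-disc of radius $\rho/2$. At points with $|t|\le\tau$, the semicircle has harmonic measure at most $C/\Lambda$, and $L^{C/\Lambda}=e^C$. Hence $|g|\le C_1Q$ at these points, with $C_1\ge1$ independent of $M$.

By evenness, this bound holds on the whole disc $|t|\le\tau$, and $g$ vanishes to second order at zero. Schwarz's lemma gives
$$|g(t)|\le C_1Q|t|^2/\tau^2,\qquad|t|\le\tau. \tag{12}$$
Taking $t=i\tau/(2C_1)$, and using concavity and (11), we find
$$\frac{q(\tau)}{2C_1}\le q\Big(\frac{\tau}{2C_1}\Big)\le C\Lambda+\frac{q(\tau)+\Lambda}{4C_1}.$$
So $q(\tau)\le C_2\Lambda$ and $q(\rho)\le4C_2\Lambda^2$, with $C_2$ independent of $M$.

Fix $M=4C_2+1$. Then $q(\rho)<M\Lambda^2$, which by continuity forces $\rho=\rho_0$. Consequently $\tau$ is a constant multiple of $\Lambda/r$, and
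$$h\le q(\tau)/\tau\le Cr.$$

By (11) and (12), $|D(t)|\le Cr^2(1+t^2)$ for real $|t|\le1/r$. For larger $|t|$, the weight $(1+t^2)^{-1}$ is at most $r^2$. Hence $d(W_1,W_2)\le Cr^2$.

Finally, $D=o(1)$ on $[0,T]$, and there
$$u-v=e^{\psi_1}\Delta+v(e^{-D}-1),\qquad|v(t)-\mathbb Ee^{itU_2}|\le ht.$$
The term $e^{\psi_1}\Delta$ is negligible by Step 2. For $t>T$ we use $T^{-2}\le Cr$, which holds because $\gamma\le2$. Thus $d(U_1,U_2)\le Cr$. ∎

### Proof of Theorem 4

We construct a perturbation of $\log\phi$ that is exponentially small at low frequencies. We then split it into a shift of the frontier, a change of inefficiency and a change of noise. For an integer $m\ge1$, let
$$\chi(z)=\Big(1+\frac{i}{mz^2}\Big)^{-m}\Big(1+\frac i{z^2}\Big)^{-3}.$$
This even rational function has no poles in the closed first quadrant, where $|\chi|\le1$. For $x,y,s>0$, define
$$f(x)=x(\operatorname{Re}\chi(x)-1),\qquad\lambda(y)=\frac2\pi\int_0^\infty f(x)\sin(xy)\,dx,\qquad\nu(s)=\frac2\pi\operatorname{Im}\chi(is).$$

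**Step 1: bounds uniform in $m$.** On $(0,2]$, the $j$-th derivatives of the two factors of $\chi$ are $O(x^{-3j})$ and $O(x^{6-j})$ respectively, for $j=0,1,2$. So $\chi$, $\chi'$ and $\chi''$ are bounded there.

As a function of $w=z^{-2}$, $\chi$ is analytic and bounded by 16 on $|w|\le1/2$, with expansion $1-4iw+O(w^2)$. It follows that $f$, $f'$ and $f''$ are $O((1+x)^{-3})$.

In particular, $\lambda$ is bounded. Since $f(0)=0$, two integrations by parts and Plancherel's theorem bound $y^2\lambda(y)$ in $L^2$. Therefore
$$\int_0^\infty(1+y)|\lambda(y)|\,dy\le C,\qquad|\nu(s)|\le C\min(s^6,s^{-2}). \tag{13}$$

**Step 2: the splitting.** We claim that, for $t\ge0$,
$$it\chi(t)=it+\int_0^\infty(e^{ity}-1)\lambda(y)\,dy-\int_0^\infty\frac{t^2}{t^2+s^2}\,\nu(s)\,ds. \tag{14}$$
Let $\zeta=\chi-1$, and take $t$ in the open first quadrant. The residue theorem on that quadrant gives
$$\int_0^\infty\frac{t\,\zeta(x)}{x^2-t^2}\,dx+i\int_0^\infty\frac{t\,\zeta(is)}{s^2+t^2}\,ds=\pi i\,\zeta(t).$$
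With $\bar t$ in place of $t$, the left side is zero. Adding the conjugate of that identity and multiplying by $t/\pi$ yields
$$it\zeta(t)=\frac2\pi\int_0^\infty\frac{t^2\operatorname{Re}\zeta(x)}{x^2-t^2}\,dx-\int_0^\infty\frac{t^2\nu(s)}{t^2+s^2}\,ds.$$
By Fubini's theorem, for $\operatorname{Im}t>0$,
$$\int_0^\infty e^{ity}\lambda(y)\,dy=\frac2\pi\int_0^\infty\frac{x^2\operatorname{Re}\zeta(x)}{x^2-t^2}\,dx.$$
Subtract from this its limit as $t\to0$ along the imaginary axis. The result is the first term in the formula for $it\zeta(t)$. This proves (14) in the open quadrant, and continuity extends it to $t\ge0$.

**Step 3: the two models.** Put $\rho=m^{1/2+1/\gamma}$ and fix a small $a>0$. Let $\lambda^\pm$ and $\nu^\pm$ denote positive and negative parts. Let $V^\pm$ be compound Poisson variables, independent of $U_0$, with Lévy densities $a\lambda^\pm$. Define
$$\delta^+=\delta_0-a/\rho,\qquad\delta^-=\delta_0,\qquad U^\pm=U_0+V^\pm/\rho,$$
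$$\psi^\pm(t)=\psi_0(t)+a\int_0^\infty\frac{t^2}{t^2+\rho^2s^2}\,\nu^\pm(s)\,ds.$$
Both models lie in $\Theta$, because $V^\pm\ge0$ has an atom at zero.

By (13), the left sides of Assumption 2(i) and 2(ii) increase by at most $C\min(s/\rho,1)$ and $C\min(t^2/\rho^2,1)$. For large $m$, these are at most $\log(1+s)$ and $t^\gamma$. So $\theta^\pm\in\Theta_\gamma(B+1,p)$, and $\theta^\pm\to\theta_0$.

The measure added to $\mu$ has density $(a/\rho)\nu^\pm(s/\rho)$, which is at most $1/s$ for small $a$. If $W_0$ is normal, both noise densities are therefore bell-shaped, by Section 2.1.

**Step 4: the samples are indistinguishable.** By (14),
$$\phi^+(t)=\phi^-(t)\exp\{ia(t/\rho)\chi(t/\rho)\},\qquad t\ge0.$$
For $t\le m^{1/\gamma}/2$ we have $|\chi(t/\rho)|\le(mt^2/\rho^2)^m\le4^{-m}$. For larger $t$ we have $|\phi^\pm(t)|\le e^{-ct^\gamma}$. Hence $\int|\phi^+-\phi^-|\le Ce^{-cm}$, and the two densities of $Z$ differ uniformly by at most $Ce^{-cm}$.

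Both models satisfy $\mathbb P(|Z-\delta_0|>x)\le Cx^{-p}$. Their total variation distance is therefore at most
$$\inf_{x>0}\,C(xe^{-cm}+x^{-p})\le Ce^{-c'm}.$$
Taking $m=\lceil2(\log n)/c'\rceil$ proves (a).

**Step 5: the parameters are separated.** The frontiers differ by $a/\rho$.

For the noise, note that $\chi(is)=\overline{\chi(s)}$. Rotating the path of integration to the ray $\arg z=\pi/4$ gives
$$\int_0^\infty\frac{\nu(s)}{s^2}\,ds=-\frac2\pi\operatorname{Im}\int_0^\infty\frac{\chi(s)}{s^2}\,ds=\frac{\sqrt2}\pi\int_0^\infty\Big(1+\frac1{my^2}\Big)^{-m}\Big(1+\frac1{y^2}\Big)^{-3}\frac{dy}{y^2}.$$
The first factor in the last integral is at least $e^{-1/y^2}$, so the integral is bounded away from zero. By (13),
$$\psi^+(1)-\psi^-(1)=\frac a{\rho^2}\int_0^\infty\frac{\nu(s)}{s^2}\,ds+O(\rho^{-4})\ge\frac c{\rho^2}.$$
Since $\psi^\pm(1)$ are bounded, $d(W^+,W^-)\ge c\rho^{-2}$.

For inefficiency, fix $t>0$ with $\mathbb Ee^{itU_0}\ne0$. By (13) and (14),
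$$\mathbb Ee^{itU^+}\big/\,\mathbb Ee^{itU^-}=1-iat/\rho+O(\rho^{-2}),$$
so $d(U^+,U^-)\ge c/\rho$. Since $\rho$ is of order $(\log n)^{1/2+1/\gamma}$, this proves (b). ∎

### Proof of Proposition 5

The Lévy distance between the empirical CDFs of $(\hat Z_i)$ and $(Z_i)$ is at most $\max_i|\hat Z_i-Z_i|=o_p(n^{-\kappa})$. Together with the DKW inequality, this shows that (6) holds with probability tending to one. The proofs of Theorems 2 and 3 use the data only through (6), so the first two claims follow.

By (3), $d(\hat W_n,W)=o_p(1/\log n)$, which gives the claim under $H_0$. If $F_W\notin\mathcal N$, its distance from the closed set $\mathcal N$ is positive, and the test rejects with probability tending to one. ∎
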